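# The Possible Limit Laws of the Median Absolute Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

For a symmetric distribution, the density at the median cancels from the Bahadur representation of the sample median absolute deviation (MAD), yet the known proofs require it to be positive. We ask what can happen without such conditions, for i.i.d. sampling and constant centering. As the parent distribution ranges over all distributions, the limit laws at rate $n^\gamma$, $\gamma>0$, are exactly those of $|Z_1|^{2\gamma}\psi(Z_2/|Z_1|)$, where $Z_1,Z_2$ are independent standard normal and $\psi$ is an independent random nondecreasing function. At a slowly varying rate $c_n$ there is a dichotomy. If $\sum 1/(nc_n)<\infty$, every probability law is a limit law. Otherwise every limit law is supported on at most four points. We also find all limit laws at power rates when the parent is regular at the two points median $\pm$ MAD and the median is merely unique. For parents with unique median and MAD and no atoms at those two points, we give a necessary and sufficient condition for a weak Bahadur representation. Unlike a sample quantile, the sample MAD can be asymptotically normal at rate $n^{1/2}$ without having such a representation. The results cover the modified sample MAD with fixed rank shift.

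*AMS Subject Classification:* Primary 60F05. Secondary 62G20, 62G30.

*Key words and phrases:* Median absolute deviation; Bahadur representation; Smirnov's limit laws; Regular variation.

## 1 Introduction

The sample MAD is built from two sample medians, and under regularity conditions it behaves like a sample quantile: it is asymptotically linear, and hence asymptotically normal. For quantiles the nonregular theory is also classical, since Smirnov (1952) showed that all possible limit laws form a family with finitely many parameters. Here we treat the corresponding question for the MAD. The answer is of a different kind. The limit laws at each power rate form an infinite-dimensional class, and at the rate $(\log n)^{1+\varepsilon}$ every probability law occurs.

We first fix notation. Let $X$ have distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. For real $t$, the distribution function and quantiles of $|X-t|$ are
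$$G_t(y)=F(t+y)-F((t-y)-),\quad y\ge0,\qquad q(t,p)=\inf\{y\ge 0:G_t(y)\ge p\},\quad 0<p<1.$$
We set $q(t,p)=-\infty$ for $p\le0$ and $q(t,p)=+\infty$ for $p\ge1$. The median and the MAD of $F$ are $\nu=Q(1/2)$ and $\zeta=q(\nu,1/2)$, and we write $G=G_\nu$.

Let $X_1,\dots,X_n$ be a random sample from $F$, with empirical distribution function $\widehat F_n$. Fix an integer $k\ge1$ and put
$$\widehat\nu_n=\tfrac12\Big(X_{\lfloor\frac{n+1}2\rfloor:n}+X_{\lfloor\frac{n+2}2\rfloor:n}\Big),\qquad \widehat\zeta_n=\tfrac12\Big(W_{\lfloor\frac{n+k}2\rfloor:n}+W_{\lfloor\frac{n+k+1}2\rfloor:n}\Big),$$
where $W_{i:n}$ are the order statistics of $W_i=|X_i-\widehat\nu_n|$. For $k=1$, $\widehat\zeta_n$ is the usual sample MAD. For $k>1$ it is the modification of Tyler (1994) and Gather and Hilker (1997). We shall often use the inequality
$$|q(t,p)-q(t',p)|\le|t-t'|,\qquad 0<p<1, \tag{1}$$
and its analogue for the order statistics of $|X_i-t|$.

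Mazumder and Serfling (2009) assume that $F$ is continuous near $\nu\pm\zeta$ and differentiable at $\nu$ and $\nu\pm\zeta$, with $F'(\nu)>0$ and $G'(\zeta)>0$. They prove that
$$\widehat\zeta_n-\zeta=a\big[\tfrac12-\widehat F_n(\nu)\big]+b\big[\tfrac12-\widehat F_n(\nu+\zeta)+\widehat F_n(\nu-\zeta)\big]+o_p(n^{-1/2}), \tag{2}$$
with $b=1/G'(\zeta)$ and $a=b\,[F'(\nu-\zeta)-F'(\nu+\zeta)]/F'(\nu)$. (The sign of $a$ is that given by their equations (18) and (19).) They stress the importance of minimal assumptions in nonparametric work.

If $F$ is symmetric, then $a=0$, and $F'(\nu)$ appears in their hypothesis but not in their conclusion. This suggests our question. *Is a condition at the median needed at all, and which limit laws can the sample MAD have when the regularity conditions are removed?*

For comparison, consider $X_{i_n:n}$ with $n^{1/2}(i_n/n-p)\to0$ for some $0<p<1$. By Smirnov's theorem, its nondegenerate limit laws under linear norming are, up to a shift, those of
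$$|Z|^{\alpha}\big(A_+\mathbf 1\{Z>0\}-A_-\mathbf 1\{Z<0\}\big),\qquad \alpha\ge0,\quad A_\pm\ge0, \tag{3}$$
with $Z$ standard normal. This rigidity comes from monotonicity, since a sample quantile is a monotone function of one asymptotically normal variable. The sample MAD is approximately a function of two such variables, and it is monotone in only one of them. Its dependence on the other, which locates the sample median, may oscillate, and the oscillation survives in the limit as additional randomness.

Section 2 states and discusses the results. Section 3 proves the restrictions on the limit laws for arbitrary $F$. Section 4 treats the Bahadur representation, and Section 5 constructs parent distributions with prescribed limits.

## 2 Limit Laws and Bahadur Representations

Throughout, $Z=(Z_1,Z_2)$ is a standard bivariate normal vector. Limit laws are probability laws on $\mathbb R$, and convergence is along all $n$. The norming constants are $c_n=c(n)$, where $c$ is positive and regularly varying at infinity with index $\gamma\ge0$. Let $\mathcal L_\gamma$ be the class of laws of
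$$|Z_1|^{2\gamma}\,\psi\!\left(\frac{Z_2}{|Z_1|}\right), \tag{4}$$
where $\psi:\mathbb R\to\mathbb R$ is a random nondecreasing right-continuous function independent of $Z$. An important role is played by the condition
$$\sum_n\frac1{nc_n}<\infty, \tag{5}$$
which always holds when $\gamma>0$. The first two theorems impose no assumption on $F$.

**Theorem 1** *The class of limit laws.*

*(i) If $c_n(\widehat\zeta_n-y_0)\xrightarrow{d}\mu$ for some $F$ and some constant $y_0$, then $\mu\in\mathcal L_\gamma$.*

*(ii) Under (5), every $\mu\in\mathcal L_\gamma$ is the limit law of $c_n(\widehat\zeta_n-\zeta)$ for some symmetric $F$ whose density is positive and infinitely differentiable away from $\nu$ and $\nu\pm\zeta$.*

**Theorem 2** *Dichotomy at slow rates. Let $\gamma=0$.*

*(i) If (5) holds, every probability law on $\mathbb R$ is the limit law of $c_n(\widehat\zeta_n-\zeta)$ for some $F$.*

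*(ii) If (5) fails, every limit law of $c_n(\widehat\zeta_n-y_0)$, for any $F$ and $y_0$, is supported on at most four points.*

Thus at most four values can appear in the limit at rate $\log n$, while any law can appear at rate $(\log n)^{1+\varepsilon}$.

For the remaining results we use the following conditions.

(**C**) $\nu$ is the unique median of $F$, $\zeta$ is the unique median of $G$, and $F$ is continuous at $\nu\pm\zeta$.

(**R**) $\nu$ is the unique median of $F$, and $F$ is continuously differentiable near $\nu\pm\zeta$, with $G'(\zeta)>0$.

Clearly (**R**) implies (**C**). Neither condition requires any smoothness at $\nu$.

**Theorem 3** *Limit laws when only the median is irregular. Let $F$ range over the distributions satisfying* (**R**)*, and let $\xi$ range over all real random variables independent of $Z$. The limit laws of $c_n(\widehat\zeta_n-\zeta)$ are exactly the following:*

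*(i) for $c_n=n^\gamma$ with $0<\gamma<1/2$, the laws of $|Z_1|^{2\gamma}\xi$;*

*(ii) for $c_n=n^{1/2}$, the laws of $|Z_1|\xi+dZ_2$ with constant $d>0$;*

*(iii) for $c_n=n^\gamma$ with $\gamma>1/2$, none;*

*(iv) for $c_n=\exp\{(\log n)^{1/2}\}$, all laws.*

*Each of these laws is attained by a symmetric $F\in C^\infty(\mathbb R)$ with $F'(x)>0$ for all $x\ne\nu$.*

We say that $\widehat\zeta_n$ has a *weak Bahadur representation* if
$$\widehat\zeta_n-\zeta=n^{-1}\sum_{i=1}^n g(X_i)+o_p(n^{-1/2}) \tag{6}$$
for some $g$ with $Eg(X)=0$ and $Eg^2(X)<\infty$.

**Theorem 4** *Criterion for a weak Bahadur representation. Under* (**C**)*, a representation (6) exists if and only if there are constants $a,b$ such that, as $\lambda\downarrow0$,*
$$\frac{q\big(Q(\tfrac12+\lambda s),\,\tfrac12+\lambda z\big)-\zeta}{\lambda}\longrightarrow as+bz \tag{7}$$
*in Lebesgue measure on bounded sets of $(s,z)$. In that case (2) holds with these constants.*

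Condition (7) says that $(u,p)\mapsto q(Q(u),p)$ is approximately differentiable at $(1/2,1/2)$.

We record three consequences. The first gives an explicit test for membership in $\mathcal L_\gamma$.

**Corollary 5** *(Complete monotonicity) Let $\gamma>0$. If the law of $Y$ belongs to $\mathcal L_\gamma$, then $P(Y>x^\gamma)$ and $P(Y<-x^\gamma)$ are completely monotone in $x>0$. The converse holds if $0$ is a median of $Y$.*

For example, the standard normal law occurs at rate $n^\gamma$, $\gamma>0$, if and only if $\gamma\le1/2$. The Laplace law occurs if and only if $\gamma\le1$. No compactly supported law occurs at a power rate, apart from the point mass at $0$.

The second consequence identifies what is needed in place of $F'(\nu)>0$ in the smooth symmetric case.

**Corollary 6** *(Symmetric distributions) Let $F$ be symmetric, satisfy* (**R**)*, and be twice continuously differentiable near $\nu+\zeta$. Put $f=F'(\nu+\zeta)$ and $\kappa=-F''(\nu+\zeta)/(2f)$, and suppose that $\kappa\ne0$.*

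*(i) A weak Bahadur representation exists if and only if $[F(\nu+t)-\frac12]/t^2\to\infty$ as $t\downarrow0$.*

*(ii) Suppose that $F(\nu+t)-\frac12\sim At^\theta$ as $t\downarrow 0$, with $A>0$. Then*
$$n^{1/2}(\widehat\zeta_n-\zeta)\xrightarrow{d}\frac{\kappa|Z_1|}{2A}+\frac{Z_2}{4f}\quad\text{if }\theta=2,\qquad n^{1/\theta}(\widehat\zeta_n-\zeta)\xrightarrow{d}\kappa\Big(\frac{|Z_1|}{2A}\Big)^{2/\theta}\quad\text{if }\theta>2 .$$

Thus the density $|x|e^{-x^2}$ gives a skew-normal limit. The density proportional to $x^2e^{-x^2/2}$ gives the rate $n^{1/3}$ and a limit that is almost surely positive.

**Corollary 7** *(Normality without linearity) There is a symmetric $F\in C^\infty(\mathbb R)$ satisfying* (**R**) *for which $n^{1/2}(\widehat\zeta_n-\zeta)\xrightarrow{d}N(0,2)$, but $\widehat\zeta_n$ has no weak Bahadur representation.*

**Remark 8** *Scope and further questions.* (i) Theorem 1(i) rests on a Gaussian approximation for odd $n$ whose error is $O(n^{-1/4})$ uniformly over all $F$ (Lemma 10). This may be useful in its own right, for instance when $F$ varies with $n$.

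(ii) The distributions constructed in Section 5 oscillate on ever finer scales. They show what cannot be excluded without assumptions. Corollary 6 describes what happens for more ordinary densities.

(iii) We do not treat centering constants that vary with $n$, or norming constants that are not regularly varying. We also leave open exactly which laws occur in Theorem 2(ii). □

**Remark 9** *Relation to earlier work.* (i) Asymptotic normality or linearity of the sample MAD is proved by Hall and Welsh (1985), Welsh (1986), Falk (1997), van der Vaart (1998), Chen and Giné (2004), and Mazumder and Serfling (2009). Liu, Liu and Hu (2018) give bootstrap versions under the conditions of the last paper. These results all use a regular estimate of location, which for the sample median means $F'(\nu)>0$. Under (**C**), Theorem 4 replaces such sufficient conditions for (6) by a necessary and sufficient one. Nagatsuka *et al.* (2013) obtain the exact finite-sample distribution for continuous $F$. We know of no earlier classification of the limit laws.

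(ii) The laws (3) are the special cases of (4) in which $\psi$ is nonrandom and positively homogeneous of degree $\alpha=2\gamma$. Balkema and de Haan (1978) obtain a much larger class of limits for a single order statistic by dropping Smirnov's condition on the ranks. In our setting the ranks are always the central ones.

(iii) For a sample quantile, a nondegenerate centered normal limit at rate $n^{1/2}$ forces a positive derivative at the quantile, and hence the representation of Ghosh (1971). See Smirnov (1952) and Lahiri (1992). Corollary 7 shows that the analogous implication fails for the MAD.

(iv) Segers (2014) obtains a limit of the same form as in the case $\theta=2$ of Corollary 6 for the *mean* absolute deviation, when $F$ has an atom at its mean.

(v) Two devices in the proofs are borrowed from other fields. Averaging over logarithmic scales (Lemma 11) is standard in the study of scenery flows; see Hochman (2010). Producing a prescribed law by rapid oscillation (Lemma 15) is the idea behind Young measures; see Young (1969). □

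## 3 Proof of the Restrictions on the Limit Laws

We take $X_i=Q(U_i)$, with the $U_i$ independent and uniform on $(0,1)$. Put
$$V_n=U_{\lfloor\frac{n+1}2\rfloor:n},\qquad V_n'=U_{\lfloor\frac{n+2}2\rfloor:n},\qquad S_n=n^{1/2}(2V_n-1),\qquad \sigma(u)=\operatorname{sgn}(u-\tfrac12).$$
The letter $C$ denotes absolute constants, and $\Phi$ and $\phi$ are the standard normal distribution function and density. We use three standard facts.

(U1) The density of $V_n$ is at most $Cn^{1/2}$, and the density of $S_n$ converges to $\phi$ in $L^1$. For odd $n$ the latter is proportional to $(1-s^2/n)_+^{(n-1)/2}$, and the $L^1$ error is $O(n^{-1})$.

(U2) $V_n'-V_n=O_p(n^{-1})$.

(U3) $S_n=n^{-1/2}\sum_i\sigma(U_i)+o_p(1)$ (Bahadur, 1966).

Put $r(\lambda)=1/c(\lambda^{-2})$, so that $c_n=1/r(n^{-1/2})$. By the uniform convergence theorem for regularly varying functions, $r(\lambda x)/r(\lambda)\to x^{2\gamma}$ as $\lambda\downarrow0$, locally uniformly in $x>0$. Hence (5) is equivalent to $\int_0r(\lambda)\lambda^{-1}d\lambda<\infty$, and also to $\sum_ir(2^{-i})<\infty$.

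Let $\mathcal M$ be the space of nondecreasing functions $\mathbb R\to[-\infty,\infty]$, identified when equal almost everywhere, with the topology of convergence at continuity points of the limit. By Helly's theorem it is compact and metrizable. We shall use the following property.

(E) If $f_n\to f$ in $\mathcal M$, $x_n\to x$, and $f$ is continuous at $x$, then $f_n(x_n)\to f(x)$.

**Proof of Theorem 1(i).** Let $\Psi$ be the function of Lemma 10 below, and put $h=\Psi-y_0$. That lemma gives $h(\lambda Z)/r(\lambda)\xrightarrow{d}\mu$ along $\lambda=n^{-1/2}$, $n$ odd. Lemma 11 then gives $\mu\in\mathcal L_\gamma$. □

**Proof of Theorem 2(ii).** The idea is that, along suitable sample sizes, the sample median is confined to two very short intervals. For $K>1$ and $0<\lambda<1/(4K)$, put
$$\Delta_K(\lambda)=\big[Q(\tfrac12+K\lambda)-Q(\tfrac12+\lambda/K)\big]+\big[Q(\tfrac12-\lambda/K)-Q(\tfrac12-K\lambda)\big].$$
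By Fubini's theorem,
$$\int_0^{1/(4K)}\Delta_K(\lambda)\,\frac{d\lambda}\lambda\le2\,[Q(3/4)-Q(1/4)]\log K<\infty .$$
Since (5) fails, $\liminf_{\lambda\downarrow0}\Delta_K(\lambda)/r(\lambda)=0$ for every $K$. Choose $\lambda_j\downarrow0$ with $\Delta_j(\lambda_j)=o(r(\lambda_j))$, and put
$$t_j^\pm=Q(\tfrac12\pm\lambda_j),\qquad f_j^\pm(x)=\frac{q(t_j^\pm,\frac12+\lambda_jx)-y_0}{r(\lambda_j)} .$$
After passing to a subsequence, $f_j^\pm\to f^\pm$ in $\mathcal M$.

Fix $\theta>0$ and take odd $n=n_j\sim(2\theta\lambda_j)^{-2}$. Slow variation gives $c_nr(\lambda_j)\to1$. With probability tending to one, $\lambda_j/j\le|V_n-\frac12|\le j\lambda_j$, so that $\widehat\nu_n$ is within $\Delta_j(\lambda_j)$ of $t_j^+$ or $t_j^-$. Then $\widehat\zeta_n$ is within $\Delta_j(\lambda_j)$ of $M_j^+$ or $M_j^-$, where $M_j^\pm$ is defined like $\widehat\zeta_n$ but from the deviations $|X_i-t_j^\pm|$.

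The order statistics of these deviations are jointly distributed as $q(t_j^\pm,U_{i:n})$. For the two ranks concerned, the variables $(U_{i:n}-\frac12)/\lambda_j$ converge jointly to the same limit $\theta Z_1$. By (E),
$$c_n(M_j^\pm-y_0)\xrightarrow{d}f^\pm(\theta Z_1)\quad\text{in }[-\infty,\infty].$$
Hence, for every continuous $g\ge0$ with compact support in $\mathbb R$,
$$\int g\,d\mu\le Eg(f^+(\theta Z_1))+Eg(f^-(\theta Z_1)).$$
The functions $f^\pm$ do not depend on $\theta$. Letting $\theta\downarrow0$, we see that $\mu$ is concentrated on the points $f^+(0\pm)$ and $f^-(0\pm)$. □

**Proof of Corollary 5.** The variable $\mathcal E=(Z_1^2+Z_2^2)/2$ is standard exponential and independent of $R=Z_2/|Z_1|$. The variable (4) equals $\mathcal E^\gamma\eta$, where $\eta=[2/(1+R^2)]^\gamma\psi(R)$ is independent of $\mathcal E$. Thus
$$P(\pm Y>x^\gamma)=E\big[\exp(-x|\eta|^{-1/\gamma});\ \pm\eta>0\big],$$
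which is completely monotone.

Conversely, if both tails are completely monotone, Bernstein's theorem shows that $Y$ is distributed as $\mathcal E^\gamma\eta$ for some $\eta$ independent of $\mathcal E$. If $0$ is a median of $Y$, the law of $\eta$ is an equal mixture of the laws of $\eta_+$ and $-\eta_-$ for some $\eta_\pm\ge0$. Take $\psi(x)=\eta_+[(1+x^2)/2]^\gamma$ for $x\ge0$ and $\psi(x)=-\eta_-[(1+x^2)/2]^\gamma$ for $x<0$. This function is nondecreasing, and (4) then has the law of $Y$. □

We turn to the lemmas. The first expresses the law of the MAD through a function that does not depend on $n$.

**Lemma 10** *For every $F$ there is a Borel function $\Psi:\mathbb R^2\to[0,\infty]$, nondecreasing in its second argument, such that for all odd $n>k$,*
$$\sup_y\big|P(\widehat\zeta_n\le y)-P(\Psi(n^{-1/2}Z)\le y)\big|\le Ck\,n^{-1/4}.$$

**Proof.** For $0<u<1$ and $y\ge0$, define
$$\pi_1=\frac{F((Q(u)-y)-)}{u},\qquad \pi_2=\frac{F(Q(u)+y)-u}{1-u},\qquad D(u,y)=\arcsin\sqrt{\pi_2}-\arcsin\sqrt{\pi_1}.$$
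Both $\pi_1$ and $\pi_2$ lie in $[0,1]$, and $D$ is nondecreasing and right-continuous in $y$. Put
$$\Psi(s,z)=\inf\{y\ge0:D((1+s)/2,\,y)\ge z\}$$
for $|s|<1$, and $\Psi=0$ otherwise. For $|s|<1$ and $y\ge0$, we have $\Psi(s,z)\le y$ if and only if $z\le D((1+s)/2,y)$.

Both probabilities in the lemma vanish for $y<0$, so fix $y\ge0$. By (U1),
$$P(\Psi(n^{-1/2}Z)\le y)=E\,\Phi\big(n^{1/2}D(V_n,y)\big)+O(n^{-1}), \tag{8}$$
uniformly in $F$ and $y$.

Write $n=2m+1$ and condition on $V_n=u$. The other $U_i$ form independent uniform samples of size $m$ from $(0,u)$ and $(u,1)$. Let $N_1$ count the lower observations with deviation greater than $y$, and $N_2$ the upper observations with deviation at most $y$. These are independent Binomial$(m,\pi_1)$ and Binomial$(m,\pi_2)$ variables, and
$$W_{m+1+j:n}\le y\iff N_2-N_1\ge j .$$
The statistic $\widehat\zeta_n$ lies between two such order statistics with $0\le j\le k/2$. Put $\bar\pi=(\pi_1+\pi_2)/2$ and $w(u)=\bar\pi(1-\bar\pi)$. Lemma 12 below gives
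$$\big|P(\widehat\zeta_n\le y\mid V_n=u)-\Phi(n^{1/2}D(u,y))\big|\le Ck\,[n\,w(u)]^{-1/2}. \tag{9}$$

It remains to show that $w(V_n)$ is rarely small. Let $0<\delta<1/16$. If $w(u)\le\delta$, then either $\pi_1,\pi_2\le4\delta$ or $\pi_1,\pi_2\ge1-4\delta$. Consider two points $u<u'$ of $[1/4,3/4]$.

Suppose that both satisfy the first alternative. Then $F((Q(u')-y)-)\le4\delta<u$, so $Q(u')-y\le Q(u)$. Hence
$$u'\le F(Q(u'))\le F(Q(u)+y)\le u+4\delta .$$
Suppose that both satisfy the second. Then $F(Q(u)+y)\ge1-4\delta>u'$, so again $Q(u')\le Q(u)+y$. Hence
$$(1-4\delta)u'\le F((Q(u')-y)-)\le F(Q(u)-)\le u .$$
In either case $u'-u\le4\delta$. Therefore $\{u\in[1/4,3/4]:w(u)\le\delta\}$ has Lebesgue measure at most $8\delta$. This bound is trivially true for $\delta\ge1/16$ as well.

Let $B=\{1/4\le V_n\le3/4\}$, so that $P(B^c)=O(n^{-1})$. By (U1), $P(B,\ n^{1/2}w(V_n)\le x)\le Cx$ for all $x>0$. It follows that
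$$E\big[(n\,w(V_n))^{-1/2};B\big]=n^{-1/4}E\big[(n^{1/2}w(V_n))^{-1/2};B\big]\le Cn^{-1/4}.$$
Integrating (9) and using (8) completes the proof. □

**Lemma 11** *Let $h:\mathbb R^2\to[-\infty,\infty]$ be Borel and nondecreasing in its second argument. Suppose that $h(\lambda Z)/r(\lambda)\xrightarrow{d}\mu$ along a sequence $\lambda_n\downarrow0$ with $\lambda_{n+1}/\lambda_n\to1$. For $s\ne0$ put*
$$\psi_s(x)=h(s,|s|x)/r(|s|).$$
*Then $\mu$ is the law of (4), where $\psi$ is a limit in distribution in $\mathcal M$ of $\psi_{s_N}$, for some random $s_N$ tending uniformly to $0$.*

**Proof.** For $\lambda_{n+1}\le\lambda\le\lambda_n$, the total variation distance between the laws of $\lambda Z$ and $\lambda_nZ$ tends to $0$, and $r(\lambda)/r(\lambda_n)\to1$. So the assumed convergence holds as $\lambda\downarrow0$ without restriction.

Let $\Lambda_N$ be independent of $Z$, with $\log\Lambda_N$ uniform on $[-2N,-N]$. Then
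$$\frac{h(\Lambda_NZ)}{r(\Lambda_N)}=\frac{r(\Lambda_N|Z_1|)}{r(\Lambda_N)}\;\psi_{\Lambda_NZ_1}\!\Big(\frac{Z_2}{|Z_1|}\Big)\xrightarrow{d}\mu .$$
By Slutsky's lemma, the first factor on the right may be replaced by $|Z_1|^{2\gamma}$.

Let $s_N$ be $\Lambda_N$ multiplied by a fair sign independent of $(\Lambda_N,Z)$. Given $(|Z_1|,Z_2)$, the law of $\Lambda_NZ_1$ is within total variation distance $\big|\log|Z_1|\big|/N$ of the law of $s_N$. Therefore
$$|Z_1|^{2\gamma}\psi_{s_N}(Z_2/|Z_1|)\xrightarrow{d}\mu,$$
and now $s_N$ is independent of $Z$.

By compactness, $\psi_{s_N}$ converges in distribution along a subsequence to some $\psi$, which we take independent of $Z$. The ratio $Z_2/|Z_1|$ has a density, so it is almost surely a continuity point of $\psi$. By (E), the variable (4) has law $\mu$. In particular $\psi(Z_2/|Z_1|)$ is finite almost surely. Since the density of the ratio is positive and $\psi$ is monotone, $\psi$ is almost surely finite everywhere. □

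**Lemma 12** *Let $N_1,N_2$ be independent Binomial$(m,\pi_1)$ and Binomial$(m,\pi_2)$ variables, and define $w$ and $D$ from $\pi_1,\pi_2$ as in the proof of Lemma 10. For $j\ge0$,*
$$\big|P(N_2-N_1\ge j)-\Phi\big((2m+1)^{1/2}D\big)\big|\le C(1+j)(mw)^{-1/2}.$$

**Proof.** We may assume that $mw\ge1$ and $j\le mw/2$, since otherwise the bound is trivial. Replacing $2m+1$ by $2m$ costs $O(1/m)$. Put $e=\pi_2-\pi_1$ and $x=e\,(m/2w)^{1/2}$. The difference $N_2-N_1$ has mean $me$ and variance $m(2w-e^2/2)$, and
$$D=\tfrac12\int_{\pi_1}^{\pi_2}[p(1-p)]^{-1/2}\,dp .$$

Suppose that $|e|\le w$. The variance is then at least $mw$, and $|p(1-p)-w|\le|e|/2$ for $p$ between $\pi_1$ and $\pi_2$. These facts and the Berry–Esseen theorem give
$$P(N_2-N_1\ge j)=\Phi(\theta_1x)+O\big((1+j)(mw)^{-1/2}\big),\qquad (2m)^{1/2}D=\theta_2x,$$
where $\theta_i\ge1/2$ and $|\theta_i-1|\le C|e|/w\le C|x|(mw)^{-1/2}$. The result follows from $|\Phi(\theta x)-\Phi(x)|\le|\theta-1|\,|x|\,\phi(x/2)$, which is valid for $\theta\ge1/2$.

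Suppose that $|e|>w$. By Chebyshev's inequality, $P(N_2-N_1\ge j)$ is within $8/(mw)$ of $\mathbf 1\{e>0\}$. The integrand in $D$ is convex, so $(2m)^{1/2}|D|\ge|x|\ge(mw/2)^{1/2}$. Thus $\Phi((2m)^{1/2}D)$ is within $2/(mw)$ of the same indicator. □

## 4 Proof of the Criterion for a Bahadur Representation

Under (**C**) we have $\zeta>0$, and the interval $I=(F(\nu-\zeta),F(\nu+\zeta)]$ has length $1/2$ and contains $1/2$ in its interior. Put
$$\tau=1-2\cdot\mathbf 1_I,\qquad \rho=\int_0^1\sigma\tau,\qquad T_n=n^{-1/2}\sum_{i=1}^n\tau(U_i).$$
Then $|\rho|<1$, and $\rho=0$ if $F$ is symmetric. The second bracket in (2) equals $T_n/(2n^{1/2})$.

**Proof of Theorem 4.** Let $h_n(s,z)$ be the left side of (7) with $\lambda=1/(2n^{1/2})$. Consecutive values of $\lambda$ have ratio tending to one, so (7) is equivalent to local convergence in measure of $h_n$. By Lemma 13(i, ii) below and (1), for every $\varepsilon>0$,
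$$P\big(h_n(S_n,T_n-\varepsilon)-\varepsilon\le2n^{1/2}(\widehat\zeta_n-\zeta)\le h_n(S_n,T_n+\varepsilon)+\varepsilon\big)\to1. \tag{10}$$

Suppose that (7) holds. Every subsequence has a further subsequence along which $h_n(s,z)\to as+bz$ almost everywhere. By monotonicity in $z$, the convergence is then locally uniform in $z$ for almost every $s$. Using (U1), (10) and $T_n=O_p(1)$, we obtain
$$2n^{1/2}(\widehat\zeta_n-\zeta)=aS_n+bT_n+o_p(1). \tag{11}$$
If $F(\nu)=1/2$, then (U3) turns (11) into (2). If $F(\nu)>1/2$, then $Q$ is constant immediately to the right of $1/2$, so $a=0$ and (2) again follows. In both cases (2) has the form (6).

Conversely, suppose that (6) holds, and put
$$L_n=2n^{-1/2}\sum_{i:\,U_i\ne V_n}g(Q(U_i)).$$
Since $\max_i|g(X_i)|=o_p(n^{1/2})$, relation (10) holds with $L_n$ as its middle term. Let $(S,T,L)$ be centered Gaussian with the covariance matrix of $(\sigma,\tau,2g\circ Q)$ on $(0,1)$.

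Take any subsequence. By (U1), it has a further subsequence along which, for almost every $s$ and all rational $\varepsilon>0$, the conditional probability given $S_n=s$ of the event in this version of (10) tends to one. Fix such an $s$, and let $f$ be any limit point of $h_n(s,\cdot)$ in $\mathcal M$ along that subsequence.

Given $S=s$, the variable $T$ is nondegenerate normal. Lemma 14 and (E) show that, conditionally on $S=s$,
$$f(T-\varepsilon)-\varepsilon\le L\le f(T+\varepsilon)+\varepsilon\quad\text{a.s.}$$
Letting $\varepsilon\downarrow0$ gives $L=f(T)$. Hence the conditional variance of $L$ given $(S,T)$, which is a constant, is zero. Thus $L=aS+bT$ for constants $a,b$ that do not depend on $s$ or on the subsequence, and $f(z)=as+bz$.

Since $f$ was an arbitrary limit point, $h_n(s,z)\to as+bz$ almost everywhere along the further subsequence. This proves (7). □

**Proof of Corollary 6.** By the implicit function theorem, $t\mapsto q(\nu+t,1/2)$ is twice continuously differentiable near $0$, and it is even. Expanding the equation $F(\nu+y+t)+F(\nu+y-t)=3/2$ gives
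$$q(\nu+t,\tfrac12)=\zeta+(\kappa+o(1))t^2 .$$
By (12) below, the left side of (7) equals
$$(\kappa+o(1))\,\frac{[Q(\frac12+\lambda s)-\nu]^2}{\lambda}+\frac z{2f}+o(1).$$
The first term has constant sign, so it can converge to a linear function only by converging to zero. As $Q$ is monotone, this happens if and only if $Q(\frac12+u)-\nu=o(u^{1/2})$ as $u\downarrow0$. That is the condition in (i).

For (ii), Lemma 13(ii, iii) gives
$$\widehat\zeta_n-\zeta=(\kappa+o_p(1))[Q(V_n)-\nu]^2+\frac{T_n}{4fn^{1/2}}+o_p(n^{-1/2}).$$
Here $|Q(V_n)-\nu|=(1+o_p(1))\,[\,|S_n|/(2An^{1/2})]^{1/\theta}$, and $(S_n,T_n)\xrightarrow{d}Z$. □

**Proof of necessity in Theorem 3.** Let $0<\gamma\le1/2$ and $n^\gamma(\widehat\zeta_n-\zeta)\xrightarrow{d}\mu$. Put $H(s)=q(Q((1+s)/2),1/2)-\zeta$ for $|s|<1$, and $H=0$ otherwise. By Lemma 13(ii, iii),
$$\widehat\zeta_n-\zeta=H(n^{-1/2}S_n)+\frac{T_n}{2G'(\zeta)n^{1/2}}+o_p(n^{-1/2}).$$
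By Lemma 14, the law of $T_n$ given $S_n=s$ converges to $N(\rho s,1-\rho^2)$ in the bounded Lipschitz metric. This metric is invariant under shifts, and $n^{\gamma-1/2}\le1$. Together with (U1), this shows that $n^\gamma h(n^{-1/2}Z)\xrightarrow{d}\mu$, where
$$h(s,z)=H(s)+\frac{\rho s}{2G'(\zeta)}+dz,\qquad d=\frac{(1-\rho^2)^{1/2}}{2G'(\zeta)}>0 .$$

Apply Lemma 11. The function $\psi_s$ is affine with slope $d|s|^{1-2\gamma}$. Hence the finite limit $\psi$ has the form $\psi(x)=\xi$ if $\gamma<1/2$, and $\psi(x)=\xi+dx$ if $\gamma=1/2$. This gives the laws in (i) and (ii).

Convergence at a rate $n^\gamma$ with $\gamma>1/2$ would make the point mass at $0$ the limit at rate $n^{1/2}$. This is excluded by (ii), which proves (iii). □

The next lemma is a nonlinear substitute for (2) that requires no derivatives.

**Lemma 13** *Assume* (**C**)*.*

*(i) For every $\varepsilon>0$, with probability tending to one,*
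$$q\Big(\widehat\nu_n,\frac12+\frac{T_n-\varepsilon}{2n^{1/2}}\Big)\le\widehat\zeta_n\le q\Big(\widehat\nu_n,\frac12+\frac{T_n+\varepsilon}{2n^{1/2}}\Big).$$

*(ii) $\widehat\nu_n=Q(V_n)+o_p(n^{-1/2})$.*

*(iii) Under* (**R**)*, $\ \widehat\zeta_n=q(\widehat\nu_n,\frac12)+T_n/(2G'(\zeta)n^{1/2})+o_p(n^{-1/2})$.*

**Proof.** (i) Let $W=W_{i:n}$ be either order statistic in the definition of $\widehat\zeta_n$, and let $t=\widehat\nu_n$. By uniqueness of the two medians and the sample form of (1), $(t,W)\to(\nu,\zeta)$ in probability.

Let $\widehat G_t$ be the empirical version of $G_t$. The uniform empirical process is asymptotically equicontinuous, and $F$ is continuous at $\nu\pm\zeta$. Hence
$$n^{1/2}[\widehat G_t(W)-G_t(W)]=-T_n/2+o_p(1),$$
and the same holds for the left limits at $W$. Also $\widehat G_t(W-)\le i/n\le\widehat G_t(W)$, with $i/n=\frac12+O(n^{-1})$. So, with probability tending to one,
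$$G_t(W)\ge\frac12+\frac{T_n-\varepsilon}{2n^{1/2}},\qquad G_t(W-)<\frac12+\frac{T_n+\varepsilon}{2n^{1/2}} .$$
These inequalities give the stated bounds for $W$, and therefore for $\widehat\zeta_n$.

(ii) Fix $K>0$ and a small $\delta>0$. By (U1), for large $n$,
$$E\big[Q(V_n+K/n)-Q(V_n);\ |V_n-\tfrac12|\le\delta\big]\le CKn^{-1/2}\big[Q(\tfrac12+2\delta)-Q(\tfrac12-\delta)\big].$$
The last bracket tends to $0$ with $\delta$, because the median is unique. Now use $Q(V_n)\le\widehat\nu_n\le Q(V_n')$, Markov's inequality and (U2).

(iii) By the implicit function theorem, $q$ is continuously differentiable near $(\nu,1/2)$. Thus, as $(t,p)\to(\nu,1/2)$,
$$q(t,p)=q(t,\tfrac12)+(p-\tfrac12)\big(1/G'(\zeta)+o(1)\big). \tag{12}$$
Substitute this into (i). □

**Lemma 14** *Let $g:(0,1)\to\mathbb R^l$ be square integrable with mean zero, and let $(S,L)$ be centered Gaussian with the covariance matrix of $(\sigma,g)$. For each $s$, the conditional law of $n^{-1/2}\sum_{i:U_i\ne V_n}g(U_i)$ given $S_n=s$ converges to that of $L$ given $S=s$. For bounded components of $g$, the omitted term may be restored.*

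**Proof.** Put $u=\frac12+s/(2n^{1/2})$ and $m=\lfloor(n-1)/2\rfloor$. Conditionally, the sum runs over $m$ uniform points of $(0,u)$ and $n-1-m$ uniform points of $(u,1)$, all independent. With $v=\int\sigma g$, the conditional mean is
$$n^{-1/2}\Big(\frac mu-\frac{n-1-m}{1-u}\Big)\int_0^ug\ \longrightarrow\ -2s\int_0^{1/2}g=sv .$$
The conditional covariance matrix tends to $\int gg^{\mathsf T}-vv^{\mathsf T}$. The densities of the points are eventually bounded by $3$, so Lindeberg's condition holds, and the result follows. □

## 5 Construction of the Parent Distributions

We divide the range of $|2V_n-1|$ into many small cells $(s_{j+1},s_j]$ and prescribe the behavior of the MAD separately on each. Lemma 15 below supplies the cells, together with functions $\psi_j$, numbers $\ell_j$, $K_j$ and $r_j=r(s_j)$, and the random index $J=J_n$ of the cell that occurs. Both constructions are symmetric about $0$ and have $F(1)=3/4$, so that $\nu=0$, $\zeta=1$ and $\rho=0$.

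**Proof of Theorems 1(ii) and 2(i).** Let $\mu$ be the law of (4), and apply Lemma 15 to $\psi$. Discard finitely many cells, so that $\sum_jK_j(s_j+r_j)<1/32$. Put
$$t_j=2K_jr_j+4\sum_{i>j}K_ir_i,\qquad p_j=2K_js_j+4\sum_{i>j}K_is_i .$$
Near the median, prescribe
$$2F(t_j)-1=s_{j+1}+\frac{s_j-s_{j+1}}{\ell_j},\qquad 2F\Big(t_j+\frac{r_j}{\ell_j}\Big)-1=s_j. \tag{13}$$
Near the point $1$, prescribe, with matching signs,
$$F\big(1\pm t_j+r_j\psi_j(x)\big)=\frac34\pm p_j+\frac{s_jx}4,\qquad|x|\le\ell_j. \tag{14}$$

The arc of the graph of $F$ given by (14) has abscissae within $K_jr_j$ of $1\pm t_j$ and ordinates within $K_js_j/4$ of $\frac34\pm p_j$. By the choice of $t_j$ and $p_j$, all prescribed points and arcs are disjoint and are ordered in the same way in both coordinates. They accumulate only at $(0,1/2)$ and $(1,3/4)$.

Join them smoothly with positive slope, let $F$ increase to $1$ at infinity, and put $F(-x)=1-F(x)$. The resulting $F$ is continuous and strictly increasing, so it satisfies (**C**). It has a density that is positive and infinitely differentiable off $\{0,\pm1\}$.

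By symmetry, $G_{\pm t_j}(y)=F(y+t_j)+F(y-t_j)-1$. Thus (14) gives
$$q\Big(\pm t_j,\frac{1+s_jx}2\Big)=1+r_j\psi_j(x),\qquad|x|\le\ell_j .$$
By (13) and Lemma 15(d), with probability tending to one, $\widehat\nu_n$ is within $r_J/\ell_J$ of $t_J$ or $-t_J$. Also $\ell_J\to\infty$ in probability. Lemma 13(i) and (1) now show that, with probability tending to one, $c_n(\widehat\zeta_n-1)$ lies between the two quantities
$$c_nr_J\left[\psi_J\Big(\frac{T_n\pm\varepsilon}{n^{1/2}s_J}\Big)\pm\frac1{\ell_J}\right].$$

Since $s_{j+1}/s_j\to1$, we have $n^{1/2}s_J/|S_n|\to1$ and $c_nr_J/|S_n|^{2\gamma}\to1$ in probability. By Lemma 15(c) and (E), the two bounds converge in distribution to
$$|Z_1|^{2\gamma}\,\psi\big((Z_2\pm\varepsilon)/|Z_1|\big).$$
Letting $\varepsilon\downarrow0$ proves Theorem 1(ii). Theorem 2(i) is the case in which $\gamma=0$ and $\psi$ is a random constant. □

**Proof of existence in Theorem 3.** Apply Lemma 15 to $\psi\equiv\xi$, with constants $\psi_j\equiv\xi_j$. By part (b), the cells can be numbered so that $i\le j\le i^2$ whenever cell $j$ lies in $(2^{-i-1},2^{-i}]$. For each rate in (i), (ii) and (iv) of the theorem, it follows that
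$$s_j+r_j|\xi_j|=O(j^{-N})\ \text{ for every }N,\qquad s_j-s_{j+1}\ge2^{-j-1}/j. \tag{15}$$

Let $I_j=[1/(j+1),1/j]$, and let $I_j^\circ$ be its middle third. By rescaling two fixed smooth functions, choose a smooth probability density $\eta_j$ supported in $I_j^\circ$, and a smooth function $\chi_j$ supported in $I_j$ and equal to $1$ on its middle two thirds. Fix $f>0$. For small $|x|$, with sums over large $j$, set
$$F'(x)=e^{-1/x^2}+\sum_jm_j\eta_j(|x|),\qquad F(1+x)=\frac34+f\cdot\Big(x-2\sum_jr_j\xi_j\chi_j(x)\Big).$$
Here $F(0)=1/2$, and $m_j$ is chosen to give $I_j$ the mass $(s_j-s_{j+1})/2$. Thus $2F(1/j)-1=s_j$.

By (15), the term $e^{-1/x^2}$ contributes a vanishing fraction of the mass of $I_j$. So $m_j>0$ for large $j$, and the fraction of this mass lying in $I_j^\circ$ tends to one. Each derivative of $\eta_j$ and $\chi_j$ grows only polynomially in $j$. Hence, again by (15), both series are smooth and vanish to infinite order at $0$.

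We can therefore complete $F$ to a symmetric $C^\infty$ distribution function with $F'>0$ off $0$. It satisfies (**R**), with $G'(1)=2f$.

Let $|t|\in I_j^\circ$ with $j$ large, and let $y=1+r_j\xi_j$. Then $\chi_j(y+|t|-1)=1$ and $y-|t|<1$, so
$$G_t(y)=F(y+|t|)+F(y-|t|)-1=\tfrac12 .$$
Thus $q(t,1/2)=1+r_j\xi_j$. By Lemma 15(d), $|\widehat\nu_n|\in I_J^\circ$ with probability tending to one. Lemma 13(iii) then yields, with probability tending to one,
$$c_n(\widehat\zeta_n-1)=c_nr_J\,\xi_J+\frac{c_n}{n^{1/2}}\Big(\frac{T_n}{4f}+o_p(1)\Big). \tag{16}$$
As before, $c_nr_J/|S_n|^{2\gamma}\to1$ in probability. Lemma 15(c) now gives the laws in (i), (ii) and (iv), with $d=1/(4f)$ in (ii). □

**Proof of Corollary 7.** In the last construction take $c_n=n^{1/2}$, $f=1/4$, and $\xi=\pm1$ with equal probabilities. By (16),
$$\big(S_n,\ T_n,\ n^{1/2}(\widehat\zeta_n-\zeta)\big)\xrightarrow{d}(Z_1,\ Z_2,\ |Z_1|\xi+Z_2).$$
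The third coordinate is $N(0,2)$ and is not a function of the first two. A weak Bahadur representation would imply (7) and hence (11), which would make it a linear function of them. □

It remains to construct the cells. Below, $T_n$ is formed with $I=(1/4,3/4]$, as it is for the symmetric distributions above.

**Lemma 15** *Assume (5), and let $\psi$ be a random nondecreasing real function independent of $Z$. There exist numbers $s_j\downarrow0$, integers $\ell_j\ge2$ tending to infinity, and increasing $C^\infty$ diffeomorphisms $\psi_j$ of $\mathbb R$ with the properties below. Here $r_j=r(s_j)$, $K_j=\max\{\ell_j,|\psi_j(\ell_j)|,|\psi_j(-\ell_j)|\}$, and $J_n$ is the index of the cell $(s_{j+1},s_j]$ containing $|2V_n-1|$, defined arbitrarily if there is none.*

*(a) $\sum_jK_j(s_j+r_j)<\infty$.*

*(b) For large $i$, the interval $(2^{-i-1},2^{-i}]$ is a union of cells of equal length. Their number tends to infinity with $i$ and is at most $i$, and $K_j\le i$ for each of them.*

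*(c) $(S_n,T_n,\psi_{J_n})\xrightarrow{d}(Z_1,Z_2,\psi)$ in $\mathbb R^2\times\mathcal M$.*

*(d) Mark in each cell a subinterval, with relative length tending to one as $j\to\infty$. With probability tending to one, $2V_n-1$ and $2V_n'-1$ have the same sign, and both absolute values lie in the marked subinterval of cell $J_n$.*

*If $\psi$ is a random constant, the $\psi_j$ may be taken to be constants instead.*

**Proof.** Increasing smooth diffeomorphisms are dense in $\mathcal M$, as one sees by truncating, smoothing and adding a small linear term. For each $\ell\ge2$, we can therefore choose a finite list of $N_\ell$ of them, with repetitions allowed, such that the uniform law on the list converges to the law of $\psi$ as $\ell\to\infty$. If $\psi$ is a random constant, use lists of constants. Let $K^{(\ell)}$ be the maximum of $\ell$ and the absolute values at $\pm\ell$ of the functions in list $\ell$.

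Put $e_i=2^{-i}+\sup\{r(\lambda):2^{-i-1}<\lambda\le2^{-i}\}$. By (5), these numbers are summable over large $i$. Choose $\omega_i\to\infty$ with $\omega_i\le i$ and $\sum\omega_ie_i<\infty$. For large $i$, let $\ell=\ell(i)$ be the largest integer with $\ell N_\ell K^{(\ell)}\le\omega_i$. Then $\ell(i)\to\infty$.

Cut $(2^{-i-1},2^{-i}]$ into $\ell$ equal blocks, and each block into $N_\ell$ equal cells. Within each block, assign the entries of list $\ell$ to the cells, one to each, and set $\ell_j=\ell$. Properties (a) and (b) follow at once.

For (c), Lemma 14 shows that the law of $T_n$ given $S_n=s$ tends to $N(0,1)$ for every $s$. In view of this and (U1), it suffices to prove that
$$\int g(z)\,\phi(z)\,H\big(\psi_{j(n,z)}\big)\,dz\longrightarrow Eg(Z_1)\,EH(\psi).$$
Here $j(n,z)$ is the index of the cell containing $n^{-1/2}|z|$, the function $g$ is continuous with compact support in $\mathbb R\setminus\{0\}$, and $H$ is continuous on $\mathcal M$.

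In the variable $z$, the blocks meeting the support of $g$ have lengths tending uniformly to zero. We may thus replace $g\phi$ by a constant on each block, with error $o(1)$. The average of $H(\psi_j)$ over a block is its average over the corresponding list, which tends to $EH(\psi)$. This proves (c).

For (d), it suffices to work on the event $1/K\le|S_n|\le K$, for fixed $K$. The cells concerned number $O(\log n)$, and their unmarked parts have total length $o(n^{-1/2})$. By (U1), the probability that $|2V_n-1|$ lies in an unmarked part, or within $n^{-3/4}$ of an endpoint of a marked subinterval, is $o(1)+O(n^{-1/4}\log n)$. Property (d) now follows from (U2). □
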